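# No-Clash Teaching of Free Combinations: Two Concepts for the Price of One

Claude

*Autonomous unpublished manuscript*

## Abstract

The no-clash teaching dimension $\mathrm{NCTD}(\mathcal C)$ is the smallest number of examples with which every concept in a class $\mathcal C$ can be taught without collusion. Kirkpatrick, Simon and Zilles (2019) proved that it is sub-additive under the free combination $\sqcup$ of concept classes, and gave pairs of classes for which joint teaching saves one example.

We determine exactly how much can be saved. For all $d,k\ge2$, the smallest possible NCTD of a free combination of $k$ classes of NCTD $d$ is $d+k-2$. This value is attained by $k$ copies of a single class, using positive examples only. In particular, for every $d$ there is a class with $\mathrm{NCTD}(\mathcal C\sqcup\mathcal C)=\mathrm{NCTD}(\mathcal C)=d$. It follows that the NCTD of a combination of two classes can take any value between the maximum and the sum of their dimensions. It also follows that NCTD can be arbitrarily large while every subclass can be taught with $1+\varepsilon$ examples on average.

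## 1 Introduction

In machine teaching, a learner identifies a target concept from examples selected by a helpful teacher. To keep the two parties from agreeing on an arbitrary code, Goldman and Mathias (1996) required that further correct examples never change the learner's answer. Kirkpatrick et al. (2019) identified the most efficient model that meets this requirement, called no-clash teaching. Its complexity parameter, NCTD, was studied further by Fallat et al. (2023) and Simon (2023). It is now known that NCTD can be quadratic in the VC-dimension (Hanneke and Shaeiri, 2026; Benevides et al., 2026).

This paper concerns the cost of teaching several unrelated concepts at once. The *free combination* $\mathcal C_1\sqcup\mathcal C_2$ of two classes over disjoint domains contains one concept for each pair in $\mathcal C_1\times\mathcal C_2$. The VC-dimension is additive under this operation, and so is the recursive teaching dimension (Doliwa et al., 2014; Chen et al., 2016). For NCTD, Kirkpatrick et al. proved
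$$\mathrm{NCTD}(\mathcal C_1\sqcup\mathcal C_2)\le \mathrm{NCTD}(\mathcal C_1)+\mathrm{NCTD}(\mathcal C_2),\tag{1}$$
and observed that the inequality can be strict.

For example, each of the classes $\{\{1\},\{3\}\}$ and $\{\{2\},\{4\}\}$ needs one example. Their combination consists of $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$, and each of these concepts can be taught by its first listed element. More generally, Kirkpatrick et al. showed that two powersets over domains of the same odd size save one example. This saving comes from rounding, and we know of no earlier pair of classes that saves more. Since they also proved that the average-case parameter ANCTD is exactly additive, one might expect (1) to be nearly tight for all classes.

We show that it can be as far from tight as possible. Write $\mathcal C^k$ for the free combination of $k$ copies of $\mathcal C$. Our main result is that, for all $d,k\ge2$,
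$$\min\{\mathrm{NCTD}(\mathcal C^k)\mid \mathrm{NCTD}(\mathcal C)=d\}=d+k-2 .$$
For the extremal classes, the second concept is free, and each of the remaining $k-2$ concepts costs a single example. This has three consequences.

(1) Apart from sub-additivity, the only constraint on $\mathrm{NCTD}(\mathcal C_1\sqcup\mathcal C_2)$ in terms of the two individual dimensions is that it is at least their maximum.

(2) No-clash teaching has no direct sum theorem. The amortized cost $\lim_j \mathrm{NCTD}(\mathcal C^j)/j$ can be arbitrarily close to $1$, however large $\mathrm{NCTD}(\mathcal C)$ is.

(3) Averaging arguments cannot characterize NCTD, even if they are applied to the best subclass. The degree bound of Kirkpatrick et al. and the quadratic bound of Hanneke and Shaeiri are both proved by bounding ANCTD.

Direct sum questions for other learning parameters were raised by Hanneke et al. (2024). The closest analogue of our question is due to Pálvölgyi and Tardos (2020). They found a saving of one for unlabelled sample compression and asked whether more is possible there. Our construction borrows an idea from the random tournament classes of Simon (2023): concepts own private instances, and coin flips decide which of two concepts excludes the other.

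## 2 Preliminaries

All domains and concept classes are finite and non-empty, and $[k]=\{1,\dots,k\}$. A concept is a subset of the domain. Since the labels in a teaching set are determined by the target, we treat teaching sets as sets of instances.

**Definition 1 (Kirkpatrick et al., 2019).** A *teacher mapping* for a class $\mathcal C$ over $\mathcal X$ assigns a set $T(C)\subseteq\mathcal X$ to each $C\in\mathcal C$. Its *order* is $\max_C|T(C)|$, and it is *positive* if $T(C)\subseteq C$ for all $C$. Distinct concepts $C,C'$ *clash* if they agree on $T(C)\cup T(C')$. The smallest order of a mapping without clashes is $\mathrm{NCTD}(\mathcal C)$. Restricting to positive mappings gives $\mathrm{NCTD}^+(\mathcal C)$. Minimizing the average of $|T(C)|$ in place of the maximum gives $\mathrm{ANCTD}(\mathcal C)$.

Clearly $\mathrm{ANCTD}\le\mathrm{NCTD}\le\mathrm{NCTD}^+$, and passing to a subclass does not increase NCTD.

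**Definition 2.** For classes over pairwise disjoint domains,
$$\mathcal C_1\sqcup\dots\sqcup\mathcal C_k=\{C_1\cup\dots\cup C_k\mid C_i\in\mathcal C_i\}.$$
If the domains overlap, we first take disjoint copies. We view the concepts of this class as $k$-tuples $\mathbf a$, and write $T_i(\mathbf a)$ for the part of $T(\mathbf a)$ in the $i$th domain. An *axis in direction $i$* is a set of tuples obtained by fixing all entries except the $i$th.

**Proposition 3 (Kirkpatrick et al., 2019).** *NCTD is sub-additive and ANCTD is additive under $\sqcup$. The powerset $\mathcal P_m$ over $m$ instances has NCTD $\lceil m/2\rceil$.*

We use three standard tools.

- *Chernoff's bound.* Given $N$ independent events of probability at least $p$, fewer than $pN/2$ of them occur with probability at most $e^{-pN/8}$.
- *Greedy selection.* Suppose that each of $N$ events depends on at most $\alpha$ members of a family of independent variables, and that each variable affects at most $\beta$ events. Then at least $N/(\alpha\beta)$ of the events depend on pairwise disjoint sets of variables.
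- *The sunflower lemma* (Erdős and Rado, 1960). Among any $(r+1)!\,w^{r+1}$ sets of size at most $r$, there are $w$ whose pairwise intersections all equal one set, the *kernel*. Repetitions are allowed, since each set can be padded to size $r+1$ with private elements.

## 3 A Lower Bound for Free Combinations

**Theorem 4.** *Let $d\ge2$. If $\mathrm{NCTD}(\mathcal C_i)\ge d$ for all $i\in[k]$, then $\mathrm{NCTD}(\mathcal C_1\sqcup\dots\sqcup\mathcal C_k)\ge d+k-2$.*

**Proof.** Let $T$ be non-clashing on the combination. Along an axis in direction $i$, the sets $T_i(\mathbf a)$ form a non-clashing mapping for $\mathcal C_i$. Hence at least one of them has size $d$ or more, and at most one is empty.

Let $\alpha(\mathbf a)$ count the coordinates $i$ with $|T_i(\mathbf a)|\ge d$, and let $\beta(\mathbf a)$ count those with $T_i(\mathbf a)=\emptyset$. The number of axes is at most $\sum_{\mathbf a}\alpha(\mathbf a)$ and at least $\sum_{\mathbf a}\beta(\mathbf a)$. So some tuple has $\alpha\ge1$ and $\beta\le\alpha$. Its teaching set has size at least
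$$\alpha d+(k-\alpha-\beta)\ \ge\ k+\alpha(d-2)\ \ge\ d+k-2.\qquad\blacksquare$$

**Remark 5.** For $d=1$, every axis contains at least two tuples, so the average of $\beta$ is at most $k/2$. The minimum is then $\lceil k/2\rceil$, attained by $\mathcal P_1^k=\mathcal P_k$.

## 4 Concept Classes That Meet the Lower Bound

**Theorem 6.** *For all $d,k\ge2$ there is a concept class $\mathcal C$ with*
$$\mathrm{NCTD}(\mathcal C)=\mathrm{NCTD}^+(\mathcal C)=d\qquad\text{and}\qquad\mathrm{NCTD}(\mathcal C^k)=\mathrm{NCTD}^+(\mathcal C^k)=d+k-2 .$$

Fix $k$ and put $s=d-1$. Our teacher for $\mathcal C^k$ divides its examples among the coordinates in one of two ways. Up to order, an *ordinary* tuple uses $(s,1,\dots,1)$ examples, and a *special* tuple uses $(s+1,0,1,\dots,1)$. Each axis then yields a non-clashing mapping for $\mathcal C$ in which exactly one concept receives $s+1$ examples.

In all other respects, $\mathcal C$ will be random. This forces any teacher of order $s$ to copy the mapping of one axis on many concepts. These concepts have no examples to spare, and one of them will clash with the exceptional concept of that axis.

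We first fix a finite pattern, called a design, which specifies the coordinate in which two tuples are to be told apart. The class is then built from many copies of this pattern.

### 4.1 Designs

Let $n>k$ be prime, and call the elements of $V=\mathbb Z_n$ *types*. A *sketch* is a pair $\xi=(x,e)$ with $x\in V^k$, of one of two forms:

- $e=*$, in which case $\xi$ is *ordinary*;
- $e\in[k]$ and $\sum_j x_j=0$, in which case $\xi$ is *special* and $e$ is its *empty coordinate*.

For $\xi=(x,e)$ and $\eta=(y,e')$, let
$$J(\xi,\eta)=\{j\in[k]\setminus\{e,e'\}\mid x_j\ne y_j\}.$$
The unordered pair $\{\xi,\eta\}$ is *refereed* if $J(\xi,\eta)\neq\emptyset$ and the sketches are not both special with $e\ne e'$.

**Definition 7.** A *design* consists of

1. a *main coordinate* $h(\xi)\in[k]$ for every sketch, where special sketches satisfy $h(x,e)\equiv e+\rho(x)\pmod k$ for some $\rho(x)\in[k-1]$ that does not depend on $e$;
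2. a *referee* $\gamma(\xi,\eta)\in J(\xi,\eta)$ for every refereed pair.

A *port* is a pair $(\xi,i)$ with $\xi=(x,e)$ and $i\in[k]$, where we require $i\notin\{e,h(\xi)\}$ if $\xi$ is special. Its *owner* is the type $x_i$. It is *heavy* if $i=h(\xi)$, and *light* otherwise. Thus only ordinary sketches have heavy ports. Two ports $(\xi,i)$ and $(\eta,i)$ are *joined* if $\{\xi,\eta\}$ is refereed and $\gamma(\xi,\eta)=i$.

A *list* of a type $v$ is a set of at most $s$ ports owned by $v$ which either contains no heavy port or consists of a single heavy port. Two lists are *joined* if a port of one is joined to a port of the other.

A *line* is a pair $\lambda=(i,z)$ with $z\in V^{[k]\setminus\{i\}}$. The ports *on* $\lambda$ are the ports $\lambda(v)=((x,*),i)$, for $v\in V$, where $x$ extends $z$ by $x_i=v$. More generally, a port $((x,e),i)$ is *aligned* with $\lambda$ if $x$ agrees with $z$ outside $\{i,e\}$. A type $v$ is a *captive* of $\lambda$ if $\lambda(v)$ is heavy and is the only port of $v$ aligned with $\lambda$.

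**Lemma 8.** *For every sufficiently large prime $n$ there is a design with the following properties.*

*(a) If the types $v\in V$ have pairwise joined lists $L_v$, then there is a line $\lambda$ such that $L_v=\{\lambda(v)\}$ for every captive $v$ of $\lambda$.*

*(b) For every line $\lambda$ and every list $L$ of a type $v$, there is a captive $u\ne v$ of $\lambda$ such that every port of $L$ joined to $\lambda(u)$ is aligned with $\lambda$.*

The proof is in Appendix A. We fix such a design. Applying (b) to empty lists shows that every line has at least two captives.

### 4.2 The Concept Class

Let $m>k$ be a large multiple of $k$. The concepts $C_a$ are indexed by *names* $a=(g,v)\in\mathbb Z_m\times V$. We call $g$ the *group*, $g\bmod k$ the *colour*, and $v$ the type of $a$.

Consider a tuple $\mathbf a$ of $k$ names with type vector $x$. If $\sum_jx_j=0$ and the groups sum to some $e\in[k]$ modulo $m$, then $\mathbf a$ is special and has sketch $(x,e)$. Otherwise it is ordinary and has sketch $(x,*)$. The colour vector of a special tuple determines its empty coordinate.

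An axis in direction $i$ contains exactly one special tuple for each $e\in[k]$. These $k$ tuples have the same type vector, and their $i$th entries lie in distinct groups. Exactly one of them has main coordinate $i$, and a different one has empty coordinate $i$. The group of the latter's $i$th entry is the *barred group* of the axis.

The domain is the disjoint union of the following *blocks*.

- Every name $a$ owns a block $B(a)$ of $s+1$ instances.
- If $\mathbf a$ has sketch $\xi$ and $(\xi,i)$ is a port, then $a_i$ owns a *port block* $B(\mathbf a,i)$. It has $s$ instances if the port is heavy, and one if the port is light. Its *axis* is the axis through $\mathbf a$ in direction $i$. Its *kind* consists of the port $(\xi,i)$ and the colour vector of $\mathbf a$.

Let $\mathcal X_g$ be the union of the blocks owned by names in group $g$. The domain has size $O(m^k)$, while the number of kinds is bounded independently of $m$.

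Two kinds are *coupled* if their ports are owned by the same type. They are also coupled if their ports $(\xi,i)$ and $(\eta,i)$ are joined, except in two cases:

- **(E1)** the two ports are on the same line;
- **(E2)** one of the ports is heavy, and the colour vectors differ in some coordinate other than $i$.

Port blocks are called coupled if their kinds are.

For every unordered pair $\{g,g'\}$ of distinct groups, independently, we perform an experiment consisting of the following independent choices.

1. Choose $(Q(g,g'),Q(g',g))$ uniformly among the pairs of sets of kinds in which no member of the first set is coupled to a member of the second. If $g$ and $g'$ have different colours, only kinds with heavy ports may be used.
2. Award each axis to $g$ or to $g'$ by a fair coin.
3. For each block $B\subseteq\mathcal X_g$, choose a uniformly random subset $y(B,g')\subseteq B$. As an exception, put $y(B,g')=\emptyset$ if $B$ is a port block whose axis has barred group $g'$. Do the same with $g$ and $g'$ exchanged.

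A block $B\subseteq\mathcal X_g$ is *open to $g'$* if it is a port block, its kind lies in $Q(g,g')$, and its axis was awarded to $g$ in this experiment.

We now define the concept $C_b$ for a name $b$ in group $g'$. Within $\mathcal X_{g'}$, it is the union of the blocks owned by $b$. For a block $B$ outside $\mathcal X_{g'}$,
$$C_b\cap B=\begin{cases}\emptyset&\text{if $y(B,g')=B$ and $B$ is not open to $g'$,}\\ y(B,g')&\text{otherwise.}\end{cases}\tag{2}$$
Let $\mathcal C$ be the class of all these concepts. The next lemma holds for every outcome of the experiments.

**Lemma 9.** *Let $a\neq b$ be names, and let $B\subseteq C_b$ be a block owned by $a$.*

*(a) $B$ is a port block, and $b$ is not in the barred group of its axis.*

*(b) If the port of $B$ is light, then $a$ and $b$ have the same colour.*

*(c) If $B'\subseteq C_a$ is a block owned by $b$, then $B$ and $B'$ are not coupled and have different axes.*

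**Proof.** The names $a$ and $b$ must lie in different groups $g$ and $g'$. By (2), $y(B,g')=B$ and $B$ is open to $g'$. In (c), likewise, $B'$ is open to $g$. The assertions now follow from the rules of the experiment for $\{g,g'\}$. $\blacksquare$

In particular, $C_a$ is the only concept containing $B(a)$. So distinct names give distinct concepts, and $\mathrm{NCTD}^+(\mathcal C)\le s+1$. We identify concepts with their names.

### 4.3 Teaching $k$ Concepts at Once

**Lemma 10.** $\mathrm{NCTD}^+(\mathcal C^k)\le s+k-1$.

**Proof.** Put $T_i(\mathbf a)=B(\mathbf a,i)$ whenever this block exists. For a special tuple, put $T_i(\mathbf a)=B(a_i)$ in the main coordinate and $T_i(\mathbf a)=\emptyset$ in the empty coordinate. This mapping is positive, and every tuple receives $s+k-1$ examples.

Suppose that $\mathbf a\ne\mathbf b$ clash. Let $\xi,\eta$ be their sketches, and let $D=\{i\mid a_i\ne b_i\}$. For all $i$ we have $T_i(\mathbf a)\subseteq C_{b_i}$ and $T_i(\mathbf b)\subseteq C_{a_i}$. By Lemma 9(a), every non-empty set that either tuple uses in a coordinate of $D$ is a port block.

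Assume first that both tuples are special, with different empty coordinates. Then their colours differ in some coordinate $i\in D$. One of the tuples uses a non-empty set there, and this must be a block with a light port. This contradicts Lemma 9(b).

We may therefore let $e$ be the empty coordinate of whichever tuples are special, with $e=*$ if both are ordinary. Assume that $D=\{e\}$, and that $\mathbf a$, say, is special. Then $\mathbf b$ is ordinary, since their common axis contains only one tuple with empty coordinate $e$. The name $a_e$ lies in the barred group of this axis, so $B(\mathbf b,e)\subseteq C_{a_e}$ contradicts Lemma 9(a).

Hence $D\setminus\{e\}\neq\emptyset$. In each coordinate of this set, both tuples use port blocks. These are not coupled, by Lemma 9(c), so their owners have different types. Thus $J(\xi,\eta)=D\setminus\{e\}$, and $\{\xi,\eta\}$ is refereed. In the coordinate $i=\gamma(\xi,\eta)$, the two ports are joined but the blocks are not coupled. So one of the two exceptions applies.

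In case (E1), both tuples are ordinary and $D=\{i\}$. The blocks then have the same axis, contradicting Lemma 9(c). In case (E2), the tuple with the heavy port uses light ports in all other coordinates. By Lemma 9(b), the colour vectors agree outside $i$, contradicting (E2). $\blacksquare$

### 4.4 Teaching a Single Concept

Let $a$ be a name and $S$ a set of at most $s$ instances. The pair $(a,S)$ *holds* those port blocks that are owned by $a$ and contained in $S$. A block with a heavy port fills all of $S$, so the ports of the held blocks form a list, denoted by $L(a,S)$. Two pairs are *unrelated* if no block held by one is coupled to, or has the same axis as, a block held by the other.

The set $S$ may also contain negative examples, parts of blocks, and instances owned by other names. The following lemma, proved in Appendix B, shows that these are of little use. Implied constants depend only on $k$, $s$ and the design.

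**Lemma 11.** *Let $t=\lceil\ln^2m\rceil$. With probability tending to $1$ as $m\to\infty$, the class $\mathcal C$ has the following properties.*

*(a) If $T$ is non-clashing on $\mathcal C$ and has order at most $s$, then for all but $t^{O(1)}$ groups $g$, the lists $L((g,v),T(g,v))$, $v\in V$, are pairwise joined.*

*(b) Let $p,p'$ be heavy ports with different owners that are on the same line or are not joined. Take $t$ blocks with port $p$ and $t$ blocks with port $p'$, all with distinct owners, such that no axis occurs in both families. Then there are $B$ in the first family and $B'$ in the second whose owners agree on $B\cup B'$.*

*(c) Let $|S|\le s$, let $u$ be a type, and let $a$ be a name outside the barred group of an axis $\ell$. Suppose that every name $(g',u)$ owns a block $B_{g'}$ with axis $\ell$, and that $((g',u),B_{g'})$ is unrelated to $(a,S)$. Then, for $\Omega(m)$ groups $g'$, the concepts $a$ and $(g',u)$ agree on $S\cup B_{g'}$.*

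**Lemma 12.** *If $m$ is sufficiently large and $\mathcal C$ has the properties in Lemma 11, then $\mathrm{NCTD}(\mathcal C)>s$.*

**Proof.** Suppose that $T$ is non-clashing and has order at most $s$.

*Step 1: almost all groups use the same line.* By Lemmas 11(a) and 8(a), all but $o(m)$ groups $g$ have a line $\lambda_g$ with the following property: for every captive $v$ of $\lambda_g$, the set $T(g,v)$ is a block owned by $(g,v)$ with port $\lambda_g(v)$.

Let $\lambda\ne\lambda'$ be lines, and let $u'$ be a captive of $\lambda'$. The port $\lambda'(u')$ is not aligned with $\lambda$. By Lemma 8(b), there is a captive $u\neq u'$ of $\lambda$ such that $\lambda(u)$ and $\lambda'(u')$ are not joined. Blocks with these two ports never share an axis. So if $\lambda$ and $\lambda'$ each occurred as $\lambda_g$ for $t$ groups, Lemma 11(b) would give a clash.

The number of lines is independent of $m$. Hence there are a line $\lambda=(i,z)$ and a set $G$ of $m-o(m)$ groups with $\lambda_g=\lambda$ for all $g\in G$.

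*Step 2: almost all groups use the same axis.* For $g\in G$ and a captive $v$ of $\lambda$, let $\ell(g,v)$ be the axis of the block $T(g,v)$. Fix distinct captives $v,v'$. Choose $t$ groups in $G$, and let $\Lambda$ be the set of their axes $\ell(g,v')$. By Lemma 11(b), fewer than $t$ groups in $G$ have $\ell(g,v)\notin\Lambda$. As $|\Lambda|\le t$, some axis $\ell$ equals $\ell(g,v)$ for at least $t$ groups.

By Lemma 11(b) again, for each captive $u\neq v$, fewer than $t$ groups in $G$ have $\ell(g,u)\ne\ell$. Exchanging the roles of $v$ and $v'$ gives the same conclusion for $u=v$.

*Step 3: the exceptional concept clashes.* Let $\mathbf a^*$ be the special tuple on $\ell$ with main coordinate $i$. Put $a=a^*_i$ and $S=T(a)$. The name $a$ owns no block with axis $\ell$, and it is outside the barred group of $\ell$.

Apply Lemma 8(b) to $\lambda$ and $L(a,S)$ to obtain a captive $u$. Since $u$ is not the type of $a$, the tuples on $\ell$ whose $i$th entry has type $u$ are ordinary. So every name $(g',u)$ owns a block $B_{g'}$ with axis $\ell$ and heavy port $\lambda(u)$.

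We claim that no block $B$ held by $(a,S)$ is coupled to any $B_{g'}$. Otherwise the port $(\xi,i)$ of $B$ is joined to $\lambda(u)$, and hence aligned with $\lambda$. Since (E1) does not apply, $\xi$ is special. Since (E2) does not apply, the colour vector of $B$ agrees with that of $\mathbf a^*$ outside $i$. It agrees at $i$ too, because $a$ owns $B$. Therefore $\xi$ and $\mathbf a^*$ have the same empty coordinate $e$. Their type vectors agree outside $e$ and both sum to zero, so $\xi$ is the sketch of $\mathbf a^*$. But then $i=h(\xi)$, and $(\xi,i)$ is not a port. This proves the claim.

By Lemma 11(c), there are $\Omega(m)$ groups $g'$ for which $a$ and $(g',u)$ agree on $S\cup B_{g'}$. By Step 2, $T(g',u)=B_{g'}$ for all but $o(m)$ groups. Hence $T$ has a clash. $\blacksquare$

**Proof of Theorem 6.** Choose $\mathcal C$ as in Lemma 12. Then $d\le\mathrm{NCTD}(\mathcal C)\le\mathrm{NCTD}^+(\mathcal C)\le d$. Theorem 4 and Lemma 10 give
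$$d+k-2\le\mathrm{NCTD}(\mathcal C^k)\le\mathrm{NCTD}^+(\mathcal C^k)\le d+k-2.\qquad\blacksquare$$

## 5 Consequences for Sub-additivity and ANCTD

We first describe all values that a combination of two classes can take.

**Corollary 13.** *Let $d_1,d_2,D$ be positive integers. There are classes with $\mathrm{NCTD}(\mathcal C_i)=d_i$ and $\mathrm{NCTD}(\mathcal C_1\sqcup\mathcal C_2)=D$ if and only if*
$$\max\{d_1,d_2\}\le D\le d_1+d_2 .$$

**Proof.** Necessity follows from (1) and from restricting a teacher to an axis.

For sufficiency, note that adding one concept $C$ to $\mathcal C_1$ raises $\mathrm{NCTD}(\mathcal C_1\sqcup\mathcal C_2)$ by at most one. Each old tuple adds an instance on which its first entry differs from $C$, and the new tuples use an optimal mapping for $\mathcal C_2$. In the same way, adding a concept raises the NCTD of a single class by at most one.

Let $d_1\ge d_2$. Take $\mathcal C_1$ from Theorem 6 with $d=d_1$ and $k=2$, or take $\mathcal P_1$ if $d_1=1$. By the preceding paragraph, it has a subclass $\mathcal C_2$ of NCTD $d_2$. Their combination has NCTD $d_1$.

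For $i=1,2$, let $\mathcal R_i$ be a copy of $\mathcal P_{2d_i}$ over fresh instances, extended by a complementary copy of each instance. It has NCTD $d_i$, attained by a positive mapping with non-empty teaching sets. These sets exclude all concepts of $\mathcal C_i$, so $\mathrm{NCTD}(\mathcal C_i\cup\mathcal R_i)=d_i$. Also $\mathrm{NCTD}(\mathcal R_1\sqcup\mathcal R_2)=d_1+d_2$, by Proposition 3.

Now add the concepts of $\mathcal R_1$ to $\mathcal C_1$, and those of $\mathcal R_2$ to $\mathcal C_2$, one at a time. The individual dimensions stay fixed, while that of the combination passes through every integer from $d_1$ to $d_1+d_2$. $\blacksquare$

Taking $k$ large separates NCTD from its amortized and average versions.

**Corollary 14.** *For every $d\ge2$ and $\varepsilon>0$ there is a class $\mathcal C$ with $\mathrm{NCTD}(\mathcal C)=d$ such that*
$$\lim_{j\to\infty}\frac{\mathrm{NCTD}(\mathcal C^j)}{j}\le1+\varepsilon\qquad\text{and}\qquad\max_{\emptyset\ne\mathcal C'\subseteq\mathcal C}\mathrm{ANCTD}(\mathcal C')\le1+\varepsilon .$$

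**Proof.** Apply Theorem 6 with $k\ge\max\{2,d/\varepsilon\}$, so that $\mathrm{NCTD}(\mathcal C^k)\le(1+\varepsilon)k$. By sub-additivity, the limit exists and is at most $\mathrm{NCTD}(\mathcal C^k)/k$. For a subclass $\mathcal C'$, Proposition 3 gives $k\cdot\mathrm{ANCTD}(\mathcal C')=\mathrm{ANCTD}(\mathcal C'^k)\le\mathrm{NCTD}(\mathcal C^k)$. $\blacksquare$

By Theorem 4, the limit is at least $1$ whenever $\mathrm{NCTD}(\mathcal C)\ge2$.

## 6 Conclusions

For $d,k\ge2$, the cost of teaching $k$ concepts from a class of NCTD $d$ lies between $d+k-2$ and $dk$. Both ends are attained, the upper one by $\mathcal P_{2d}$. So the cost of optimal collusion-free teaching of one concept says very little about the cost of teaching several.

Our classes are large and are obtained by the probabilistic method. It would be interesting to find natural classes with a comparable saving. Another open question is whether the amortized cost of a class is determined by average-case quantities, for instance by the maximum of a weighted ANCTD over all distributions on the class. The question of Pálvölgyi and Tardos on sample compression is not settled by our results.

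## References

F. Benevides, A. da Cunha, A. Ibiapina, and R. F. Moura. Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318, 2026.

X. Chen, Y. Cheng, and B. Tang. On the recursive teaching dimension of VC classes. In *Advances in Neural Information Processing Systems 29*, 2016.

T. Doliwa, G. Fan, H. U. Simon, and S. Zilles. Recursive teaching dimension, VC-dimension and sample compression. *Journal of Machine Learning Research*, 15:3107–3131, 2014.

P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

S. Fallat, D. Kirkpatrick, H. U. Simon, A. Soltani, and S. Zilles. On batch teaching without collusion. *Journal of Machine Learning Research*, 24(40):1–33, 2023.

S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *Journal of Computer and System Sciences*, 52(2):255–267, 1996.

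S. Hanneke, S. Moran, and T. Waknine. Open problem: Direct sums in learning theory. In *Proceedings of COLT*, 2024.

S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.

D. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. In *Proceedings of ALT*, pages 506–528, 2019. Extended version: arXiv:1903.04012.

D. Pálvölgyi and G. Tardos. Unlabeled compression schemes exceeding the VC-dimension. *Discrete Applied Mathematics*, 276:102–107, 2020.

H. U. Simon. Tournaments, Johnson graphs and NC-teaching. In *Proceedings of ALT*, pages 1411–1428, 2023.

## Appendix A. Proof of Lemma 8

Choose all values $h(x,*)$, $\rho(x)$ and $\gamma(\xi,\eta)$ independently and uniformly. Here $n\to\infty$ through the primes, and implied constants depend only on $k$ and $s$. We establish three properties that hold with probability tending to $1$, and then deduce the lemma.

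A *flat* is a triple $F=(I,e,z)$, where $\emptyset\ne I\subseteq[k]$, $e\in([k]\setminus I)\cup\{*\}$, and $z$ assigns types to the coordinates outside $I\cup\{e\}$. It is *special* if $e\ne*$. For a type $v$, let $F[v]$ be the unique sketch $(x,e)$ such that $x$ extends $z$ and equals $v$ on $I$. We say that $v$ is *burdened* on $F$ if $h(F[v])\in I$.

The captives of a line $(i,z)$ are exactly the types that are burdened on all $k$ flats $(\{i\},e,z')$, where $e\neq i$ and $z'$ is $z$ with coordinate $e$ omitted.

**(D1)** *Let $q$ be fixed and $\delta_q=k^{-q}/(4q^2)$. For every set of at most $q$ flats, at least $\delta_qn$ types are burdened on all of them.*

The vector of $F[v]$ is an injective affine function of $v$. Its slope is $1$ on $I$, is $-|I|$ at $e$ if $e\neq *$, and is $0$ elsewhere. Since $n>k$ is prime, the slope determines $I$ and $e$, and two distinct flats give the same vector for at most one $v$.

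After discarding at most $q^2$ types, each remaining type is therefore burdened on all the given flats with probability at least $k^{-q}$. This event depends on at most $q$ variables, and each variable affects at most $q$ types. For large $n$, greedy selection gives at least $n/(2q^2)$ independent events. By Chernoff's bound, the assertion fails for the given flats with probability $e^{-\Omega(n)}$. There are only polynomially many sets of flats to consider.

For the next two properties, fix main coordinates satisfying (D1) for $q=k$. Only the referees remain random.

**(D2)** *For every line $\lambda$ and every list $L$ of a type $v$, there are $\Omega(n)$ captives $u\neq v$ of $\lambda$ such that every port of $L$ joined to $\lambda(u)$ is aligned with $\lambda$.*

By (D1), there are $\Omega(n)$ captives $u\ne v$ that occur in no vector of a sketch in $L$. Write $\lambda(u)=(\eta_u,i)$. If $(\xi,i)\in L$ is not aligned with $\lambda$, then $J(\xi,\eta_u)$ contains a coordinate other than $i$. So $\gamma(\xi,\eta_u)\ne i$ with probability at least $1/2$.

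The pairs $\{\xi,\eta_u\}$ are all distinct. Hence the captives under consideration have the required property independently, each with probability at least $2^{-s}$. Chernoff's bound and a union bound over the polynomially many choices of $\lambda$, $v$ and $L$ give (D2). This proves part (b) of the lemma.

Call lists $L,L'$ of distinct types *tied* if there is a refereed pair $\{\xi,\eta\}$ such that, for every $j\in J(\xi,\eta)$, one of $(\xi,j),(\eta,j)$ is in $L$ and the other is in $L'$. This notion does not depend on the referees.

**(D3)** *In every family $(L_v)_{v\in V}$ of pairwise joined lists, at most $n^{3/2}$ pairs are not tied.*

Fix a family with more than $n^{3/2}$ untied pairs. Whether two lists are joined depends on at most $s^2$ referees. If the lists are not tied, each of these referees has a value that does not join them. So they are unjoined with probability at least $k^{-s^2}$.

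The referee of two sketches with vectors $x,y$ affects only the at most $k$ pairs of types $\{x_j,y_j\}$. By greedy selection, the family is pairwise joined with probability $e^{-\Omega(n^{3/2})}$. As there are $e^{O(n\log n)}$ families, (D3) follows.

**Proof of part (a).** Put $c=s(k+1)2^k$, $\delta=\delta_c$ and $q^*=\lceil2c^2/\delta\rceil$. Take a design satisfying (D2), (D3), and (D1) for $q\in\{k,c,q^*\}$. Let $(L_v)$ be pairwise joined.

Say that $v$ *touches* $F=(I,e,z)$ if some sketch in $L_v$ has a vector that agrees with the vector of $F[v]$ outside $e$. Say that $v$ *covers* $F$ if $(F[v],j)\in L_v$ for all $j\in I$. Covering implies touching, and each type touches at most $c$ flats. We make two observations.

1. *If $v$ covers a flat $F$ on which it is burdened, then $F=(\{i\},*,z)$ and $L_v=\{\lambda(v)\}$ for the line $\lambda=(i,z)$.* Indeed, $L_v$ contains a port at the main coordinate of $F[v]$. So $F[v]$ is ordinary and this port is heavy, which makes it the only member of $L_v$.

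2. *Suppose that $L_v$ and $L_u$ are tied, and that $u$ occurs in no vector of a sketch in $L_v$. Then both types touch a flat $F$ such that either $u$ covers $F$, or $F$ is special and $v$ covers it.* Indeed, no sketch has ports in both lists. So the sketches witnessing the tie can be named such that $(\xi,j)\in L_v$ and $(\eta,j)\in L_u$ for all $j\in I:=J(\xi,\eta)$. Let $e$ be the empty coordinate of whichever of them are special, or $*$ if neither is. Let $z$ be their common values outside $I\cup\{e\}$, and put $F=(I,e,z)$. Then $\eta=F[u]$, unless $\eta$ is ordinary and $\xi$ is special. In that case $\xi=F[v]$.

Call a flat *popular* if at least $\delta n/(2c)$ types touch it. There are at most $q^*$ popular flats, so by (D1), $\Omega(n)$ types are burdened on all of them. By (D3), one such type $v$ has a list that is tied to all but $O(\sqrt n)$ of the others. By Observation 1, $v$ covers no popular special flat. Hence at most $\delta n/2$ types touch a special flat covered by $v$.

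By (D1), at least $\delta n$ types $u$ are burdened on all flats touched by $v$. Discard those that touch a special flat covered by $v$, those whose lists are not tied to $L_v$, and those that occur in a vector of a sketch in $L_v$. For large $n$, at least $\delta n/3$ types remain. By Observation 2, each of them covers one of the at most $c$ flats touched by $v$. By Observation 1, there is thus a line $\lambda$ with $L_u=\{\lambda(u)\}$ for $\Omega(n)$ types $u$.

A list tied to $\{\lambda(u)\}$ must contain a port aligned with $\lambda$. By (D3), all but $O(\sqrt n)$ lists therefore contain such a port. For a captive $u$ of $\lambda$, this means that $L_u=\{\lambda(u)\}$.

Finally, suppose that some list $L_w$ contains no port aligned with $\lambda$. By (D2), it is not joined to $\{\lambda(u)\}$ for $\Omega(n)$ captives $u\ne w$. One of them has $L_u=\{\lambda(u)\}$, a contradiction. So every list contains a port aligned with $\lambda$, and $L_u=\{\lambda(u)\}$ for every captive $u$. $\blacksquare$

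## Appendix B. Proof of Lemma 11

We first record which random choices determine the labels of a concept. The *features* of a group $o$ are the symbols $(o)$, $(o,\ell)$ for each axis $\ell$, and $(o,B)$ for each block $B\subseteq\mathcal X_o$. For a group $g\ne o$, their values $\omega(\cdot,g)$ are, respectively, the set $Q(o,g)$, the indicator that $\ell$ is awarded to $o$ in the experiment for $\{o,g\}$, and the set $y(B,g)$.

For a name $a$ in group $g$ and a set $S$ of at most $s$ instances, let $\Phi(a,S)$ consist of

- the feature $(g)$;
- the features $(o)$ and $(o,B)$, for each group $o$ and block $B\subseteq\mathcal X_o$ that meets $S$;
- the features $(o,\ell)$ and $(o')$, if such a block is a port block whose axis $\ell$ has barred group $o'$.

Thus $|\Phi(a,S)|\le4s+1$, and if $\Phi(a,S)$ contains any feature of $o$, then it contains $(o)$. There is a constant $\varepsilon>0$, independent of $m$, for which the following facts hold.

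**(F1)** *Let $M$ be a set of groups. The variables $\omega(\varphi,g)$, where $g\in M$ and $\varphi$ is a feature of a group outside $M$, and the experiments for pairs inside $M$ are mutually independent.* This is immediate from the construction.

**(F2)** *Let $a,b$ lie in groups $g,g'$ of the same colour, with $(g')\notin\Phi(a,S)$. For each $\varphi\in\Phi(a,S)$ that is not a feature of $g$, the variable $\omega(\varphi,g')$ takes each possible value of $\omega(\varphi,g)$ with probability at least $\varepsilon$. If $\omega(\varphi,g')=\omega(\varphi,g)$ for all these $\varphi$, then $a$ and $b$ agree on $S\setminus\mathcal X_g$.*

Indeed, $Q(o,g)$ and $Q(o,g')$ have the same distribution, which comes from a uniform choice among boundedly many pairs. The coins are fair. Each relevant set $y(B,g')$ is uniform, because $g'$ is not barred. The last assertion follows from (2).

**(F3)** *Let $(a,S)$ and $(b,S')$ be unrelated, with groups $g,g'$ such that $(g')\notin\Phi(a,S)$ and $(g)\notin\Phi(b,S')$. Suppose that $g,g'$ have the same colour, or that all held blocks have heavy ports. Then, with probability at least $\varepsilon$ over the experiment for $\{g,g'\}$, the concepts $a$ and $b$ agree on $(S\cap\mathcal X_g)\cup(S'\cap\mathcal X_{g'})$.*

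To see this, prescribe that $Q(g,g')$ is the set of kinds of the blocks held by $(a,S)$, and that the axes of these blocks are awarded to $g$. Prescribe also that $y(B,g')=B\cap S\cap C_a$ for every block $B\subseteq\mathcal X_g$ meeting $S$. Make the symmetric prescriptions for $(b,S')$. By the hypotheses, all of these are permitted and compatible. They concern boundedly many independent choices, each uniform on a set of bounded size.

If $B\cap S\cap C_a=B$, then $B$ is owned by $a$ and has at most $s$ instances. So it is held by $(a,S)$, and hence open to $g'$. Thus (2) gives $C_b\cap B=B\cap S\cap C_a$ in every case, and $a,b$ agree on $S\cap\mathcal X_g$. The other half is symmetric.

**Proof of part (a).** A *configuration* consists of distinct groups $g_1,\dots,g_t$ of one colour, types $v\neq v'$ with unjoined lists $L,L'$, and sets $S_j,S'_j$ of at most $s$ instances. Writing $a_j=(g_j,v)$ and $b_j=(g_j,v')$, we require that

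- $L(a_j,S_j)=L$ and $L(b_j,S_j')=L'$ for all $j$;
- the sets $\Phi_j=\Phi(a_j,S_j)\cup\Phi(b_j,S'_j)$ form a sunflower whose kernel $K$ contains no $(g_j)$.

These conditions do not involve the experiments, and there are $m^{O(t)}$ configurations. For $j\ne l$, the set $\Phi_j$ contains no feature of $g_l$.

The pairs $(a_j,S_j)$ and $(b_l,S'_l)$ are unrelated. Their held blocks are not coupled, because $v\ne v'$ and $L,L'$ are unjoined. Nor do they share an axis. Of two tuples on one axis with different type vectors, at most one is special, and the only possible referee is the direction of the axis. So the ports would be joined.

Call a configuration *uniform* if, for each $\varphi\in K$, the value $\omega(\varphi,g_j)$ does not depend on $j$. Fix a configuration, and condition on all values $\omega(\varphi,g_j)$ with $\varphi\in\Phi_j$ not a feature of $g_j$. This determines whether it is uniform. Suppose that it is.

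For $j<l$, let $E_{jl}$ be the event that

- $\omega(\varphi,g_j)=\omega(\varphi,g_l)$ for all $\varphi\in(\Phi_j\cup\Phi_l)\setminus K$ that are features of neither $g_j$ nor $g_l$, and
- the conclusion of (F3) holds for $(a_j,S_j)$ and $(b_l,S'_l)$.

The sets $\Phi_j\setminus K$ are pairwise disjoint, so distinct events $E_{jl}$ involve disjoint sets of unconditioned variables. By (F1)–(F3), they are independent, and each has probability at least $\varepsilon^{16s+5}$. If $E_{jl}$ occurs, then $a_j$ and $b_l$ agree on $S_j\cup S_l'$. The probability that some uniform configuration has no such pair is therefore at most $m^{O(t)}e^{-\Omega(t^2)}=o(1)$.

Assume that every uniform configuration has such a pair, and let $T$ be non-clashing of order at most $s$. For each group $g$ whose lists are not pairwise joined, choose types $v\ne v'$ with unjoined lists $L,L'$. Sort these groups into boundedly many classes according to their colour and $(v,v',L,L')$. Within a class, consider the sets
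$$\Phi((g,v),T(g,v))\cup\Phi((g,v'),T(g,v')),$$
which have size at most $8s+2$.

Given a sunflower among these sets, discard the at most $8s+2$ groups $g$ with $(g)$ in the kernel. Sort the rest by their values on the kernel, again into boundedly many parts. A part with $t$ members would give a uniform configuration, and hence a clash. So every such sunflower has $O(t)$ members. By the sunflower lemma, each class contains $t^{O(1)}$ groups.

**Proof of part (b).** Fix the two families. Within each, the owners lie in distinct groups. Among the $t^2$ pairs $(B,B')$, discard those whose owners share a group, and those in which one owner lies in the barred group of the other block's axis. This removes at most $3t$ pairs.

Each unordered pair of groups arises from at most two remaining pairs. So at least $(t^2-3t)/2$ of them belong to distinct experiments. For each of these, the blocks have different axes, and they are not coupled, by the hypothesis on $p,p'$ and (E1). By (F3), the owners agree on $B\cup B'$ with probability at least $\varepsilon$. A union bound over the $m^{O(t)}$ choices of families gives failure probability $m^{O(t)}e^{-\Omega(t^2)}=o(1)$.

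**Proof of part (c).** Fix $a,S,\ell,u$, and let $g$ be the group of $a$. Condition on the values $\omega(\varphi,g)$ for all $\varphi\in\Phi(a,S)$ that are not features of $g$.

At least $m/k-(4s+1)$ groups $g'$ have the colour of $g$ and satisfy $(g')\notin\Phi(a,S)$. For these, also $(g)\notin\Phi((g',u),B_{g'})$, since $g$ is not the barred group of $\ell$. By (F1)–(F3), there are independent events, one for each such $g'$ and each of probability at least $\varepsilon^{4s+2}$, which imply that $a$ and $(g',u)$ agree on $S\cup B_{g'}$. By Chernoff's bound, $\Omega(m)$ of them occur, except with probability $e^{-\Omega(m)}$. There are polynomially many choices of $a,S,\ell,u$, so a union bound completes the proof. $\blacksquare$
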